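\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\items}{\mathcal{M}}
\newcommand{\hTPS}{\widehat{TPS}}

\title{Half of Every Feasible Share:\\ A Short Proof for Additive Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to agents with additive valuations and arbitrary entitlements. A \emph{share} tells an agent how much value she may demand, given her valuation and her entitlement. It is \emph{feasible} if these demands can be met in every instance. Babaioff and Feige proved that some allocation gives every agent at least half of every feasible share, and that one half is optimal.

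We give a short, self-contained proof of their theorem. It consists of a bidding rule with three cases, and a cut-and-choose step that removes an agent who holds most of the budget by duplicating all the other agents. The proof also finds an allocation with the exact factor $\frac12$ in polynomial time, where the original proof obtained $\frac12-\varepsilon$.
\end{abstract}

\section{Introduction}

In this paper we give a short proof of the main theorem of Babaioff and Feige~\cite{BF24} (henceforth BF24) on fair allocation with unequal entitlements. Think of heirs who agree on the fraction of an estate that each of them is owed, but not on what that fraction means when the items cannot be cut. Each heir may favor the fairness rule that treats her best. The theorem says that, provided each of the proposed rules can always be implemented on its own, one allocation meets half of every heir's demand.

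\subsection{Background}

There is a set $\items$ of $m$ indivisible goods, and there are $n$ agents. Agent $i$ has a nonnegative additive valuation $v_i$ and an \emph{entitlement} $b_i>0$, with $\sum_i b_i=1$. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of $\items$. All allocations in this paper are deterministic, so all guarantees are ex-post.

A \emph{share} is a function $s(v,b)$ of a valuation and an entitlement that is non-decreasing in $b$. An allocation is \emph{acceptable} for $s$ if $v_i(A_i)\ge s(v_i,b_i)$ for all $i$. The share is \emph{feasible} if every instance, with any number of agents, has an acceptable allocation.

\begin{definition}[\cite{BF22,BF24}]
A share $s'$ is \emph{$\rho$-dominating} if $s'(v,b)\ge\rho\cdot s(v,b)$ for all feasible shares $s$, all nonnegative additive valuations $v$ and all entitlements $b$.
\end{definition}

As in BF24, the benchmark is $\hTPS(v,b)$, the truncated proportional share of an agent whose entitlement has been rounded up to $1/k$, where $k=\lfloor 1/b\rfloor$. A formula for it appears in Section~\ref{sec:tps}.

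\subsection{Our Results}

We prove the main theorem of BF24 (Theorem~2 there), with a stronger computational guarantee.

\begin{theorem}\label{thm:main}
For additive valuations over goods and arbitrary entitlements, the following hold.
\begin{enumerate}
\item The share $\frac12\hTPS$ is feasible and $\frac12$-dominating. Hence every instance has an allocation in which each agent gets at least half of every feasible share.
\item For rational inputs, both the value of this share and an acceptable allocation can be computed in polynomial time.
\item There is an instance, and a choice of a feasible share for each agent, such that for every $\rho>\frac12$, every allocation gives some agent less than $\rho$ times her chosen share. Hence no feasible share is $\rho$-dominating for $\rho>\frac12$.
\end{enumerate}
\end{theorem}

We make three remarks.

First, parts 1 and 3 and the computability of the share value are due to BF24. Their polynomial-time algorithm achieves the factor $\frac12-\varepsilon$ for each fixed $\varepsilon>0$. Part~2 removes the $\varepsilon$.

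Second, as in BF24, the impossibility uses only shares that are name independent and self maximizing (see Section~\ref{sec:tight}).

Third, BF24 also show that in a certain bidding game each agent can secure $\frac12\hTPS$ on her own, however the others play. Theorem~\ref{thm:main} does not need this, but one more short lemma recovers it (Section~\ref{sec:safe}). We do not settle their question of whether such a \emph{strategy} can run in polynomial time, as our algorithm steps outside the game.

\subsection{Overview of Our Techniques}

We keep the framework of BF24. Items are auctioned one at a time, and entitlements serve as budgets. An agent with $k=\lfloor1/b\rfloor$ faces rivals who together hold less than $k$ times her budget. Most of the original proof is devoted to the cases $k=1$ and $k=2$, and these are the cases that we handle differently.

\paragraph{A majority agent.}
When $k=1$ the agent holds more than half of the budget and needs half of the value. BF24 derive this from a structure theorem for optimal play over all $2^m$ bundles, and then build an approximation scheme to make it efficient. We do not let such an agent bid at all. Her budget is enough to finance a second copy of every other agent. We replace her by these copies and continue. This produces two disjoint sets of items, either of which satisfies all the other agents. She leaves them the set that she values less, and keeps everything else.

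\paragraph{One rule for all $k\ge2$.}
When the top items are valuable, we use the bids of BF24 and apply induction. In the remaining case, their ``bid your value'' strategy works for $k\ge3$. For $k=2$ they use a piecewise linear table of bids, look ahead to the eighth item, and go through a case analysis \cite[Appendix C.2]{BF24}. We instead let the agent treat the second item as if it were worth only as much as the third, and bid in proportion to value, at a rate that she can always afford. One inequality then covers every $k\ge2$.

\subsection{Related Work}

The closest work is BF24, and we know of no other proof of their theorem. From it we take the rounding of entitlements, the argument for Proposition~\ref{prop:dom}, the division into three cases in Lemma~\ref{lem:bid} together with the bids in the first two, and the instance in Section~\ref{sec:tight}. The duplication step and the bids in the third case are, to our knowledge, new. Everything that we use is proved below.

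Domination of feasible shares was introduced for equal entitlements in~\cite{BF22}, where the benchmark is the maximin share~\cite{Bud11}. The truncated proportional share, the bidding game and bidding in proportion to value come from Babaioff, Ezra and Feige~\cite{BEF22,BEF24}. Two-player games in which the winning bid is paid to a bank were studied earlier under the name \emph{poorman games}~\cite{LLPSU99}. The reduction to ordered instances is due to Bouveret and Lema\^{\i}tre~\cite{BL16}. Recent results for arbitrary entitlements, such as~\cite{EG26,FR26}, concern the AnyPrice share, a benchmark that does not round entitlements up.

Cut-and-choose and the cloning of agents are both classical in cake cutting (see~\cite{RW98}). There, an agent is split into clones who divide her entitlement, and she collects all their pieces. Here it is her rivals who are copied, with their full budgets, and only one of the two copies is served.

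\section{Model and Preliminaries}

It suffices to construct disjoint bundles, since leftover goods can be handed out arbitrarily.

\subsection{The Truncated Proportional Share}\label{sec:tps}

\begin{definition}
For a finite list $x=(x_1\ge x_2\ge\cdots)$ of nonnegative numbers and an integer $k\ge1$, let
\begin{equation}\label{eq:T}
T_k(x)=\min_{0\le h<k}\ \frac{1}{k-h}\sum_{t>h}x_t .
\end{equation}
If $x$ lists the item values of $v$ and $k=\lfloor1/b\rfloor$, then $\hTPS(v,b)=T_k(x)$.
\end{definition}

As $T_k$ is non-increasing in $k$, the function $\hTPS$ is a share. It is computable in polynomial time, because $T_k=0$ for $k>m$.

This definition agrees with the usual one, in which the truncated proportional share at entitlement $1/k$ is the largest $z$ with $\sum_t\min(x_t,z)=kz$. Indeed, for $z\ge0$ we have $\sum_t\min(x_t,z)=\min_{h\ge0}\big(hz+\sum_{t>h}x_t\big)$. This is at least $kz$ exactly when $z\le T_k(x)$, and by continuity equality holds at $z=T_k(x)$.

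\begin{observation}\label{obs:T}
Let $0\le z\le c$. If every entry of $x$ is at most $c$ and $\sum_t x_t\ge(k-1)c+z$, then $T_k(x)\ge z$.
\end{observation}

\begin{proof}
For $0\le h<k$ we have $\sum_{t>h}x_t\ge(k-1-h)c+z\ge(k-h)z$.
\end{proof}

\subsection{Ordered Instances}\label{sec:ordered}

We may assume that $\items=\{1,\dots,m\}$ and that $v_i(1)\ge\dots\ge v_i(m)$ for every agent $i$. To see this, sort the values of each agent separately, which does not change her $\hTPS$, and allocate the sorted instance. Then, for $t=1,\dots,m$, let the owner of item $t$ pick her favorite remaining item of the original instance. Only $t-1$ items are gone, so she gets at least her $t$th largest value.

\section{Share Domination}

\begin{proposition}\label{prop:dom}
Every feasible share $s$ satisfies $s(v,b)\le\hTPS(v,b)$ for all $v$ and $b$.
\end{proposition}

\begin{proof}
Let $k=\lfloor1/b\rfloor$, and let $x$ be the sorted list of item values. Take $k$ agents with valuation $v$ and entitlement $b$, and give any leftover entitlement to one more agent. Feasibility yields $k$ disjoint bundles, each worth at least $s(v,b)$ under $v$. For $0\le h<k$, at least $k-h$ of them avoid the top $h$ items. Hence $(k-h)\,s(v,b)\le\sum_{t>h}x_t$.
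\end{proof}

\section{The Bidding Game and the Main Positive Result}

\subsection{The Game as Seen by One Agent}\label{sec:game}

Consider an ordered instance. Agent $i$ starts with budget $b_i$. In each round every agent bids a nonnegative amount not exceeding her remaining budget. A highest bidder, with ties broken arbitrarily, pays her bid and receives the first unsold item.

The \emph{position} of an agent consists of
\begin{itemize}
\item the list $x=(x_1\ge x_2\ge\cdots)$ of her values for the unsold items;
\item her remaining budget $b$, and the total remaining budget $a\ge0$ of her rivals;
\item her \emph{need} $r$, which is her target value minus the value that she has won.
\end{itemize}
If she bids $p$ and wins, then $b$ drops by $p$ and $r$ drops by $x_1$. If she loses, then $a$ drops by at least $p$. Either way, $x_1$ leaves the list. We also allow $a$ to drop between rounds, by any amount that keeps it nonnegative. Nothing else about the rivals will matter, not even their number.

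\begin{definition}
An agent is \emph{satisfied} if $r\le0$. She is a \emph{chooser} if $a<b$ and $\sum_t x_t\ge2r$.
\end{definition}

\subsection{The Bidding Strategy}

\begin{lemma}\label{lem:bid}
Suppose that for some integer $k\ge1$ the position of an agent satisfies
\begin{equation}\label{eq:inv}
a<kb\qquad\text{and}\qquad T_k(x)\ge2r .
\end{equation}
Then she has a strategy under which she becomes satisfied or a chooser, at the latest when the items run out.
\end{lemma}

\begin{proof}
We use induction on the number of unsold items. If $r\le0$ she is satisfied, and by~\eqref{eq:inv} this is so when no items remain. If $k=1$ she is a chooser. So let $k\ge2$ and $r>0$, and scale her values so that $r=1$. Taking $h=0$ in~\eqref{eq:T} gives $\sum_t x_t\ge2k$. In particular, if $x_1<1$ then more than four items remain. Below, $x$, $a$ and $b$ refer to the present position.

\medskip\noindent\textbf{Case 1: $x_1\ge1$.}
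She bids $b$. If she wins, she is satisfied. If she loses, her rivals are left with less than $(k-1)b$, and $T_{k-1}(x_2,x_3,\dots)\ge T_k(x)$ by~\eqref{eq:T}. Induction applies with $k-1$.

\medskip\noindent\textbf{Case 2: $x_1<1\le x_2+x_3$.}
She bids $b/2$ until she has won twice or lost twice, which takes at most three rounds. Two wins satisfy her. After two losses her rivals hold less than $(k-1)b$, and there are two possibilities.
\begin{itemize}
\item She has won nothing. Then she still holds $b$, and the unsold items are worth at least $2k-2$. By Observation~\ref{obs:T} with $c=z=2$, they have $T_{k-1}\ge2$. Induction applies with $k-1$.

\item She has won one of the first two items, and three items are gone. Then she holds $b/2$, so her rivals hold less than $k'=2k-2$ times her budget. Her need is at most $1-x_2$. Let $z=2(1-x_2)$, and note that $0<z\le1$ because $\frac12\le x_2<1$. The unsold items are worth at least
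\[
2k-1-2x_2=(k'-1)+z .
\]
By Observation~\ref{obs:T} with $c=1$, they have $T_{k'}\ge z$. Induction applies with $k'$.
\end{itemize}

\noindent\textbf{Case 3: $x_1<1$ and $x_2+x_3<1$.}
Give the items weights $w_2=x_3$, and $w_t=x_t$ for $t\ne2$. Until she is satisfied, her bid on item $t$ is
\[
\frac{b}{1+x_3}\cdot w_t .
\]
She can afford the first bid, as $w_1<1$. She can afford every later bid, as $w_t\le x_3$ for $t\ge2$, and while she is unsatisfied the items that she has won from $x$ weigh less than $1$.

Suppose that she is still unsatisfied at the end. The items that she won weigh less than $1$. Her bids on the items that she lost sum to at most $a<kb$, so these items weigh less than $k(1+x_3)$. Therefore
\[
\sum_t x_t\;<\;1+k(1+x_3)+(x_2-x_3)\;=\;1+k+(k-2)x_3+(x_2+x_3)\;<\;2k,
\]
where the last step uses $k\ge2$, $x_3<1$ and $x_2+x_3<1$. This contradicts $\sum_t x_t\ge2k$.
\end{proof}

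\subsection{Removing a Chooser by Duplication}

\begin{proposition}\label{prop:alg}
Every instance has an allocation with $v_i(A_i)\ge\frac12\hTPS(v_i,b_i)$ for all $i$. For rational inputs, such an allocation can be found in polynomial time.
\end{proposition}

\begin{proof}
Assume that the instance is ordered. Give agent $i$ the target $\frac12\hTPS(v_i,b_i)$. Her initial position satisfies~\eqref{eq:inv} with $k=\lfloor1/b_i\rfloor$, since $1-b_i<kb_i$. Every agent follows the strategy of Lemma~\ref{lem:bid}.

The following recursive procedure receives the set $R$ of unsold items (initially $\items$) and the current agents. It returns disjoint subsets of $R$, one for each agent, that cover their current needs.
\begin{enumerate}
\item \emph{Clean up.} Satisfied agents get no further items and leave, together with their budgets. If nobody remains, stop.

\item \emph{Cut and choose.} If some agent $i$ is a chooser, replace her by a copy of each of the other agents. A copy has the same valuation, budget and need as the original, and continues the same strategy from the same point. Recurse on $R$. Let $S$ be the set of items given to the originals, and let $S'$ be the set given to the copies. Exchanging the two groups if necessary, assume that $v_i(S)\le v_i(S')$. Return the bundles of the originals for the agents other than $i$, and return $R\setminus S$ for agent $i$.

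\item \emph{Bid.} If there is no chooser, play one round. Recurse on the remaining items, and add the item just sold to the bundle of its winner.
\end{enumerate}

\noindent\emph{The strategies remain valid.}
In Step~2, every original and every copy sees one rival, the chooser, replaced by a group of agents with a smaller total budget. So Steps~1 and~2 affect the position of a continuing agent only by decreasing $a$, which Lemma~\ref{lem:bid} allows. A decrease in $a$ never stops an agent from being a chooser, and there is at most one chooser at a time. Hence an agent who reaches Step~3 has never been satisfied or a chooser. By the lemma, an unsold item remains and her strategy supplies a legal bid.

\medskip\noindent\emph{Termination.}
Right after a duplication nobody is satisfied, and nobody is a chooser, because each agent has a twin with the same budget. So the next call either has no agents or sells an item. The recursion is therefore a single chain of $O(m)$ calls.

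\medskip\noindent\emph{Correctness.}
We argue by induction from the last call backwards. Steps~1 and~3 clearly preserve the requirement on the output. In Step~2, either group of bundles covers the needs of the agents other than $i$. As $S$ and $S'$ are disjoint subsets of $R$, we have $v_i(R\setminus S)\ge\frac12v_i(R)$, which covers the need of a chooser.

\medskip\noindent\emph{Running time.}
In any call, the agents who survive Step~1 have positive needs, so by correctness they receive disjoint nonempty bundles. Thus there are at most $m$ of them, and no call has more than $\max(n,2m)$ agents. Without the scaling, each bid is $b$, $b/2$ or $bw_t/(r+x_3)$, with $b$, $r$ and $x$ taken at the start of the current case of Lemma~\ref{lem:bid}. Case~3 is never followed by another case, so this $b$ is an entitlement halved at most $m$ times. Each need is an initial target minus a sum of item values, and $k$ at most doubles in a round. Hence all numbers have polynomial length.
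\end{proof}

Propositions~\ref{prop:dom} and~\ref{prop:alg} prove parts 1 and 2 of Theorem~\ref{thm:main}.

\section{Tightness and Safe Strategies}

\subsection{The Factor One Half is Optimal}\label{sec:tight}

We prove part~3 of Theorem~\ref{thm:main}, using the two-agent case of the example in BF24. Let $x_2$ be the second largest item value under $v$ (zero if $m=1$), and define
\[
s_1(v,b)=\begin{cases}v(\items)&\text{if } b>\frac12,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad
s_2(v,b)=\begin{cases}x_2&\text{if } b>\frac13,\\ 0&\text{otherwise.}\end{cases}
\]
Both shares are feasible. At most one agent has $b>\frac12$, and she can take everything. At most two agents have $b>\frac13$, and they can pick one item each in turn.

Now take two items, each worth $1$ to both of two agents, and let $b_1=\frac35$ and $b_2=\frac25$. Agent~1 chooses $s_1$, of value $2$, and agent~2 chooses $s_2$, of value $1$. In every allocation, either agent~2 gets nothing or agent~1 gets at most half of her share. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

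\medskip
Both shares are \emph{nice} in the sense of BF24. They do not depend on the names of the items. They are also self maximizing, meaning that a truthful report maximizes the true value of the worst acceptable bundle. Indeed, under any report some acceptable bundle has true value at most the true share. This bundle is $\emptyset$ if the share is zero for all reports. Otherwise it is $\items$ for $s_1$, and one of the two top reported items for $s_2$.

\subsection{Safe Strategies in the Original Game}\label{sec:safe}

This section is not needed for Theorem~\ref{thm:main}. In the game of BF24 the instance need not be ordered, the winner of a round picks any unsold item, and there is no duplication.

\begin{theorem}[BF24]\label{thm:safe}
In this game, an agent with a nonnegative additive valuation $v_i$ and entitlement $b_i$ has a strategy that secures $\frac12\hTPS(v_i,b_i)$, however the others play and however ties are broken.
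\end{theorem}

What is missing is a way for a chooser to keep bidding. As in BF24, it comes from exchanging the roles of the two sides. We apply this idea directly, without characterizing optimal play.

\begin{lemma}\label{lem:majority}
In the game of Section~\ref{sec:game}, an agent with $a<b$ can secure half of the unsold value.
\end{lemma}

\begin{proof}
Define $U(b,a)=0$ for the empty list, and otherwise
\[
U(b,a)=\max_{0\le p\le b}\ \min\{\,x_1+U'(b-p,a),\ U'(b,a-p)\,\}.
\]
Here $U'$ is the same function for the list $(x_2,x_3,\dots)$, and the second term is omitted if $p>a$. The maximum is attained, since all values are subset sums of $x$. By induction, $U$ is non-decreasing in its first argument and non-increasing in its second. Hence an agent who always bids a maximizer secures $U(b,a)$. Writing $X=\sum_t x_t$, we claim that
\begin{equation}\label{eq:swap}
U(c,a)+U(a,d)\ge X\qquad\text{whenever } c>d\ge0 \text{ and } a\ge0 .
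\end{equation}
The lemma follows, as $a<b$ then gives $2U(b,a)\ge U(b,a)+U(a,a)\ge X$.

We prove~\eqref{eq:swap} by induction on the length of $x$, the empty list being trivial. Let $u=U(a,d)$ and
\[
P=\{0\}\cup\{p\in[0,a] : x_1+U'(a-p,d)>u\}.
\]
Every $p\in P$ has $p\le d$ and $U'(a,d-p)\le u$, since otherwise the bid $p$ would show that $U(a,d)>u$. Choose $p\in P$ such that $q=p+\frac{c-d}{2}$ exceeds $\sup P$. Then $c-q>d-p\ge0$, so $q$ is a legal bid with budget $c$, and by induction
\[
x_1+U'(c-q,a)\ge X-U'(a,d-p)\ge X-u .
\]
If $q\le a$, then induction and $q\notin P$ also give
\[
U'(c,a-q)\ge X-x_1-U'(a-q,d)\ge X-u .
\]
Thus the bid $q$ shows that $U(c,a)\ge X-u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
The agent bids as if round $t$ sold an item worth her $t$th largest value. Whenever she wins she picks her favorite unsold item, which is worth at least that much. With target $\frac12\hTPS(v_i,b_i)$ and $k=\lfloor1/b_i\rfloor$, she follows Lemma~\ref{lem:bid} until she is satisfied or a chooser. In the second event, Lemma~\ref{lem:majority} covers her remaining need.
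\end{proof}

\end{document}
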